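# Nearly Single-Peaked Consistency for Weak Orders Is Easy When Mavericks Are Few

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-peaked preferences make many voting problems tractable. Real ballots, however, contain ties, and real electorates contain mavericks, voters who do not fit the common axis. For total orders, every violation of single-peakedness is witnessed by at most three voters. For weak orders in Lackner's existential model there is no such bound. We show that one can nevertheless decide in time $2^{O(k)}(nm)^{O(1)}$ whether deleting at most $k$ of $n$ voters makes a profile of weak orders over $m$ candidates single-peaked in this model. Under the Exponential Time Hypothesis, the exponent $O(k)$ cannot be improved to $o(k)$. We also give a deterministic polynomial-time $O(\log\log m/\log\log\log m)$-approximation for weighted voter deletion. Its ratio is constant when ballots have boundedly many indifference classes. In contrast, the exact problem is W[1]-hard in $k$ when the axis is a circle, even with three indifference classes. Both algorithms rest on a structure theorem for the large obstructions to the consecutive ones property.

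## 1 Introduction

Black's single-peaked preferences [4] describe voters who agree on a left-to-right axis of the candidates and differ in where they stand on it. Bartholdi and Trick [3] showed how to find such an axis for total orders using the consecutive ones property. Lackner [17] introduced the existential model, in which ties may be broken to fit the axis. Fitzsimmons [14] proved that consistency for weak orders is in P, both in this model and in two models due to Black (see also [15]).

One voter is enough to make these tests fail. Faliszewski, Hemaspaandra, and Hemaspaandra [12] therefore studied electorates that are single-peaked apart from a few mavericks. They showed that, given the axis, several control problems stay easy with logarithmically many mavericks. This leaves the task of finding the axis and the mavericks. Fitzsimmons [14] closes by asking how weak orders affect the complexity of nearly single-peakedness, and Lackner [17] raised the question for the existential model. We address it for voter deletion.

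For total orders, voter deletion is NP-hard [5, 11]. Elkind and Lackner [10] obtained fixed-parameter and constant-factor approximation algorithms from the finite list of forbidden subprofiles [1]. The recent general algorithm of Faliszewski et al. [13] for swap distance also needs a finite list.

With two indifference classes, each voter is one row of a matrix. Dom, Guo, and Niedermeier [9] studied row deletion for sparse matrices. Narayanaswamy and Subashini [20] solved it for all matrices in time $10^k(nm)^{O(1)}$, using the interval deletion algorithm of Cao and Marx [7].

Neither approach covers general weak orders. The obstructions are arbitrarily large, and one voter owns many rows, which can lie in different obstructions. We prove the following.

- In the existential model, voter deletion is solvable in time $2^{O(k)}(nm)^{O(1)}$ (Theorem 19). Thus logarithmically many mavericks can be found in polynomial time.
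- Its weighted version has a polynomial-time $O(\log\log m/\log\log\log m)$-approximation (Theorem 22), although the natural hitting set relaxation has gap $\Omega(\log m/\log\log m)$.
- In Black's two models, all minimal obstructions have boundedly many voters (Theorem 23).
- On a circle, voter deletion is W[1]-hard (Theorem 25).

Removing small obstructions first, and then describing large ones by a bounded frame and a cut, follows [7, 9]. Lemmas 9 and 12 are in the spirit of Cao's circular decomposition of locally interval graphs [6]. Our main addition is a forest of obstructions in which the cuts at a node affect each child through only two chains of voter sets. We have not optimized the constants, which are large.

Section 2 gives the definitions and the facts about matrices that we need. Section 3 treats the models in turn, and Section 4 lists open problems.

## 2 Preliminaries

Let $C$ be a set of $m$ candidates and $V$ a set of $n$ voters, each with a weak order on $C$. Let $d$ be the largest number of indifference classes in a vote. Logarithms are binary.

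A *row* of a voter $v$ is a set $\{b : b\succsim_v a\}$ with $a\in C$, and $v$ is its *owner*. Equal sets with different owners count as different rows. We fix one most preferred candidate of each voter and call it the voter's *peak*. The rows of a voter are nested, and all contain the peak. For a family $\mathcal F$ of rows and $K\subseteq V$, we write $\mathcal F-K$ for the rows whose owners are not in $K$.

### 2.1 Variants of Nearly Single-Peakedness

**Definition 1.** Fix an axis, that is, a linear order of $C$. A weak order is

- *∃-single-peaked* if all its rows are intervals of the axis;
- *single-plateaued* if it strictly rises along the axis, is constant on its top class, and then strictly falls;
- *single-peaked* if it is single-plateaued and has one top candidate.

Given a cyclic order of $C$, a weak order is *single-peaked on the circle* if all its rows are arcs [21].

The first condition holds exactly when the ties can be broken to give a single-peaked total order [14, 17]. Each variant has a voter deletion problem.

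**Given:** A profile $V$ of weak orders over $C$ and an integer $k$.

**Question:** Is there a set $K\subseteq V$ with $|K|\le k$ such that the voters outside $K$ satisfy the restriction on a common axis?

A set $K$ with this property, of any size, is a *solution*. In the weighted problem, voters have positive integer weights and we seek a lightest solution. The default variant is the existential one.

Lower bounds of the following kind are known for total orders [5, 10]. Ties make the proof very short.

**Observation 2.** Voter deletion is NP-hard. Under the Exponential Time Hypothesis it has no $2^{o(k)}(nm)^{O(1)}$-time algorithm.

**Proof.** Given a graph, create a candidate $p$, a block of three candidates for each edge, and a voter for each vertex. All voters rank $p$ first and then the blocks in a common order. The endpoints of an edge rank its block in opposite strict orders, and the other voters tie it.

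On any axis, two candidates of a block lie on the same side of $p$. One of the two endpoints prefers the farther candidate and must be deleted. Conversely, an independent set of voters fits the axis that lists $p$ and then the blocks, each ordered by its remaining endpoint, if any. So the solutions are exactly the vertex covers, for which both claims are known [8]. ∎

**Example 3.** Take a complete $L$-ary tree of depth $L\ge3$, with one candidate and one voter for each leaf. Whenever a leaf lies below child $i$ of a node, give its voter the row consisting of all leaves below children $i$ and $i+1 \pmod L$ of that node. These rows are nested, so they define a weak order.

A set of voters fits an axis exactly when every internal node has a child with none of these voters below it. Hence any $L-1$ voters fit an axis, but at most $(L-1)^L\le n/e$ voters do so simultaneously. Giving every voter the value $1/L$ fractionally hits all obstructions. Since $m=L^L$, this relaxation has gap $\Omega(\log m/\log\log m)$.

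### 2.2 Consecutive-Ones Matrices

A family of rows is *consistent* if some axis makes all of them intervals. Equivalently, its incidence matrix has the consecutive ones property.

Add a point $\infty$ that lies in no row, and let $X=C\cup\{\infty\}$. For a row $S$ and $z\in X$, the *side* $S^z$ is whichever of $S$ and $X\setminus S$ avoids $z$.

**Definition 4.** A *$z$-cycle* of length $\ell\ge3$ consists of rows $S_0,\dots,S_{\ell-1}$ and points $a_0,\dots,a_{\ell-1}\in X$ such that $a_j\in S_i^z$ exactly when $j\in\{i,i+1\}$. Indices are taken modulo $\ell$. A *cycle* is a $z$-cycle for some $z$.

The next lemma restates Tucker's theorem [24]. Safe [22] gives a related description for the circular ones property.

**Lemma 5.**

(a) If a family is consistent, then for each $z$ some linear order of $X\setminus\{z\}$ makes all sides $S^z$ intervals. Such a family has no cycle.

(b) An inconsistent family contains a cycle or an inconsistent subfamily of four rows.

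**Proof.** For (a), close the axis into a circle through $\infty$ and cut the circle at $z$. In a $z$-cycle, the side joining the leftmost $a_i$ to the farther of $a_{i-1},a_{i+1}$ would also contain the nearer one.

For (b), Tucker's theorem says that an inconsistent matrix contains one of two configurations with four rows, or a configuration of the following form. For some $q\ge 3$ it has the rows $\{c_i,c_{i+1}\}$, $1\le i<q$, together with

- the row $\{c_1,c_q\}$, or
- a further column $z$ and the rows $\{c_1,\dots,c_{q-1},z\}$ and $\{c_2,\dots,c_q,z\}$, or
- a further column $z$ and the row $\{c_2,\dots,c_{q-1},z\}$.

These are, respectively, an $\infty$-cycle, a $z$-cycle on $c_1,\dots,c_q,\infty$, and a $z$-cycle on $c_1,\dots,c_q$. ∎

A $z$-cycle is a chordless cycle with at least six vertices in the incidence graph of points and sides. A shortest one can be found in polynomial time: try all choices of five consecutive vertices, and join the outer two by a shortest path avoiding the inner three and their other neighbors.

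Two sets *overlap* if they meet and neither contains the other. Rows $S,T$ overlap exactly when $S^z,T^z$ do, since both statements say that $S$ and $T$ divide $X$ into four nonempty parts. The words *connected* and *component*, applied to families, refer to the overlap relation, as in [16]. The rows of a cycle form a connected family.

**Lemma 6.** If a set $T$ overlaps no member of a connected family and contains one member, then it contains all members.

**Proof.** Suppose $S\subseteq T$ and $S'$ overlaps $S$. Then $S'$ meets $T$ and does not contain $T$, so $S'\subseteq T$. ∎

We also use the fact that totally balanced families are families of subtrees.

**Lemma 7** (see [18]). If a family of subsets of $I\subseteq C$ has no $\infty$-cycle, then there is a tree on $I$ in which every member induces a subtree.

To find the tree, weight each pair by the number of members containing it and take a maximum spanning tree. This works because a member $S$ contributes at most $|S|-1$, with equality exactly when it induces a subtree.

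## 3 Results

Most of the work concerns the existential model. The other variants are treated afterwards.

### 3.1 Nearly Existentially Single-Peaked Consistency

#### 3.1.1 Large Obstructions

**Definition 8.** A family is *locally consistent* if every subfamily of at most 1000 rows is consistent. A $z$-cycle in a family $\mathcal G$ is *taut* if every side $T^z$ with $T\in\mathcal G$ that contains two nonconsecutive points $a_i,a_j$ contains all points of the cycle.

By Lemma 5, we can in polynomial time either verify local consistency or find at most 1000 inconsistent rows. In a locally consistent family, all cycles have length greater than 1000.

Suppose $T$ violates tautness, and let $a_{i+1},\dots,a_{j-1}$ be a maximal run of points outside $T^z$. Then $S_i,\dots,S_{j-1},T$ is a shorter $z$-cycle, which we call a *shortcut*. In particular, a shortest $z$-cycle is taut.

**Lemma 9.** Let $\mathcal G$ be connected and locally consistent, and take a taut $z$-cycle in it. Let $W=\bigcup_i S_i^z$. Give each $x\in W$ a *position* $\varphi(x)$ with $x\in S_{\varphi(x)}^z$, choosing $\varphi(a_i)=i$. Then for every $T\in\mathcal G$ we have $T^z\subseteq W$, and the positions of any two points of $T^z$ are at cyclic distance at most 6.

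**Proof.** We identify rows with their sides. Suppose $T$ meets $S_i$. By Lemma 5(a), some linear order makes $T,S_{i-3},\dots,S_{i+3}$ intervals. In this order the points $a_{i-3},\dots,a_{i+4}$ appear monotonically, and $S_i$ lies strictly between $a_{i-1}$ and $a_{i+2}$.

If $T$ contains all points of the cycle, it follows that $T\supseteq S_i$. This holds for every $i$, so $T\supseteq W$. Otherwise $T$ contains at most two points of the cycle, so it reaches neither $a_{i-3}$ nor $a_{i+4}$. Then
$$T\subseteq S_{i-3}\cup\dots\cup S_{i+3}.\tag{1}$$

A set that contains $W$ or avoids $W$ overlaps no subset of $W$. Since $\mathcal G$ is connected, every $T\in\mathcal G$ therefore lies in $W$ and satisfies (1) whenever it meets $S_i$.

Taking $T=S_j$ shows that $S_j$ can meet $S_i$ only if $i$ and $j$ are within distance 3. Now let $x,y\in T$. By (1), $y$ lies in some $S_j$ with $j$ within 3 of $\varphi(x)$, and $\varphi(y)$ is within 3 of $j$. ∎

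**Definition 10.** A *ring* $\eta$ of a locally consistent family $\mathcal F$ consists of a component $\mathcal G_\eta$, a *center* $z_\eta\in X$, a shortest $z_\eta$-cycle in $\mathcal G_\eta$, and positions as in Lemma 9. If $\infty\in W$, we rotate the indices so that $\varphi(\infty)=0$.

- The *depth* of $x\in W$ is the cyclic distance of $\varphi(x)$ from 0. Other points have depth 0.
- The *territory* $I_\eta$ is the set of points of depth at least 10.
- The *core* is the set of points of depth at least 30.
- A set is *$\eta$-short* if it lies within a row of $\mathcal G_\eta$ that avoids $z_\eta$.

Depths within a short set differ by at most 6. A short set contains at most two of the points $a_i$, so neither the core nor the territory is short.

**Lemma 11.** Every point of $I_\eta$ lies in an $\eta$-short row of $\mathcal G_\eta$. A row of $\mathcal G_\eta$ contains $I_\eta$ exactly when it contains $z_\eta$. Every row of $\mathcal F$ that meets $I_\eta$ either contains $I_\eta$ or is $\eta$-short.

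**Proof.** If a row of $\mathcal G_\eta$ contains $z_\eta$, its side contains $\infty$ and so has only points of depth at most 6. This gives the first two claims, and the third for rows of $\mathcal G_\eta$.

Let $T\in\mathcal F\setminus\mathcal G_\eta$ contain $x\in I_\eta$, and let $S\in\mathcal G_\eta$ be a short row containing $x$. Either $T\subseteq S$, or $S\subseteq T$ and Lemma 6 gives $T\supseteq I_\eta$. ∎

Fix a ring with center $z$ and cycle length $\ell$. A *walk* in a subfamily of $\mathcal G_\eta$ is a sequence of points in which consecutive points lie in a common side $T^z$ from that subfamily. For a step from $x$ to $y$, let $\Delta(x,y)\in[-6,6]$ be congruent to $\varphi(y)-\varphi(x)$ modulo $\ell$. The *displacement* of a walk is the sum of these numbers.

The displacement of a closed walk is a multiple of $\ell$, so it is zero for closed walks of at most nine steps. In particular, a walk from $x$ to $y$ inside one side has displacement $\Delta(x,y)$.

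**Lemma 12.** Every $z$-cycle in $\mathcal G_\eta$ has nonzero displacement. Conversely, a subfamily of $\mathcal G_\eta$ with a closed walk of nonzero displacement contains a $z$-cycle.

**Proof.** For the converse, take a shortest such walk. Suppose the side used by one step contains a further point of the walk. Routing the step through that point splits the walk into two shorter closed walks with the same total displacement, which is impossible. So the walk is a $z$-cycle.

For the first claim, suppose $Y$ is a shortest $z$-cycle of displacement zero, with points $y_j$. We show that $Y$ is taut. Suppose a side $T$ violates tautness. Every maximal run of points outside $T$ has at least two points, since its shortcut is long.

If there are at least two runs, choose three of their endpoints. Each endpoint lies in a side of $Y$ that meets $T$ and avoids the other two endpoints. Order the points so that $T$ and these three sides are intervals. Two of the endpoints lie in the same direction from $T$, and the interval reaching the farther one contains the nearer one. This is a contradiction.

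So there is just one run. Its shortcut replaces a walk inside $T$ by a single step. The shortcut thus has displacement zero, contrary to the choice of $Y$.

Hence $Y$ is taut, and Lemma 9 gives positions $\psi$ along $Y$. Let $f(y_j)$ be the displacement along $Y$ from $y_0$ to $y_j$. This is well defined because $Y$ has displacement zero. Extend $f$ by
$$f(x)=f(y_{\psi(x)})+\Delta(y_{\psi(x)},x).$$
If $x,x'$ share a side, there is a closed walk $x,x',y_{\psi(x')},\dots,y_{\psi(x)},x$ of at most nine steps. Therefore $\Delta(x,x')=f(x')-f(x)$, and all closed walks have displacement zero. But the ring's own cycle has displacement $\ell$. ∎

A ring $\eta$ *covers* a $z$-cycle if each row of that cycle belongs to $\mathcal G_\eta$ and contains both or neither of $z$ and $z_\eta$. A covered cycle is thus a $z_\eta$-cycle in $\mathcal G_\eta$.

**Lemma 13.** Let $\eta$ be a ring of $\mathcal F$, and let $\delta$ be a ring of a subfamily of $\mathcal F$.

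(a) If $\eta$ covers the cycle of $\delta$, then it covers every cycle that $\delta$ covers.

(b) Otherwise, if $I_\eta$ meets $I_\delta$, then $I_\eta$ is $\delta$-short or $I_\delta$ is $\eta$-short.

**Proof.** The connected family $\mathcal G_\delta$ lies in one component of $\mathcal F$.

In (a), that component is $\mathcal G_\eta$. The point $z_\eta$ lies in no side of the cycle of $\delta$. By Lemma 9 it lies in no side $T^{z_\delta}$ with $T\in\mathcal G_\delta$. So no row of $\mathcal G_\delta$ separates the two centers, which proves (a).

For (b), first suppose $\mathcal G_\delta\subseteq\mathcal G_\eta$. Some row common to both families contains exactly one of the centers. By Lemma 11, this row contains one territory and is short for the other ring.

Otherwise no row of $\mathcal G_\delta$ overlaps a row of $\mathcal G_\eta$. Take a short row from each family through a common point of the territories. One of these rows contains the other, and by Lemma 6 it contains the other ring's territory. ∎

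#### 3.1.2 A Forest of Obstructions

We now arrange rings into a forest, from the leaves upward. The exact algorithm will delete voters while the forest grows, so the construction allows this.

**Construction 14.** Start with the rows of a profile, assumed locally consistent, and an empty forest. Repeat the following steps.

1. For each component of the current family and each $z$ for which that component has a $z$-cycle, compute one ring. Call it *new* if no ring of the forest covers its cycle. If none is new, stop.
2. Add a new ring $\eta$ with the smallest territory. Write $\mathcal F_\eta$ for the current family.
3. Make $\eta$ the parent of every current root whose cluster meets the core of $\eta$. The *cluster* $Q_\eta$ is the union of this core and the children's clusters.

Between repetitions, any voters may be deleted together with their rows. Rings already added are not changed.

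The roots always have disjoint clusters. So two rings have disjoint clusters unless one is an ancestor of the other.

**Lemma 15.** If $t$ is a child of $\eta$, then $I_t$ is $\eta$-short and its points have $\eta$-depth at least 24. All points of $Q_\eta$ have $\eta$-depth at least 24.

**Proof.** Use induction on the order of addition. The set $Q_t\subseteq I_t$ meets the core of $\eta$, so it suffices to show that $I_t$ is $\eta$-short. Suppose it is not. By Lemma 13(b), $I_\eta$ is $t$-short. Since it meets $Q_t$, its points have $t$-depth at least 18.

When $t$ was selected, a ring $\eta'$ was computed for the center $z_\eta$ and the component containing $\mathcal G_\eta$. This ring covers the cycle of $\eta$, which no ring added before $\eta$ covers. By Lemma 13(a), $\eta'$ was new at that time, and $t$ does not cover its cycle.

Measure displacement with respect to $\eta'$. By Lemma 12, the cycle of $\eta$ has displacement greater than 1000 in absolute value. Its 20 steps from $a_{-10}$ to $a_{10}$ account for at most 120. The remaining steps form a walk in $I_\eta$ with displacement greater than 880 in absolute value. Hence $I_\eta$ meets $I_{\eta'}$ and is not $\eta'$-short.

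Since $I_\eta\subseteq I_t$, the set $I_t$ is not $\eta'$-short either. By Lemma 13(b), $I_{\eta'}$ is $t$-short. It contains a point of $t$-depth at least 18, so it is a proper subset of $I_t$. This contradicts the selection of $t$. ∎

Let $V_\eta$ be the set of voters whose peak lies in $Q_\eta$. Let $s_\eta$ be the number of rings in the subtree of $\eta$. As in [23], we designate one child of each nonleaf with maximum $s_t$ as *heavy*. The other children are *light* and satisfy $s_t\le s_\eta/2$.

**Construction 16.** Let $\eta$ have cycle $S_0,\dots,S_{\ell-1}$. Let $\mathcal B$ consist of the rows of $\mathcal G_\eta$ contained in $I_\eta$. These rows avoid $z_\eta$. If a side of a row of $\mathcal G_\eta$ contains a point of depth at least 20, then that side avoids $\infty$ and is itself a row of $\mathcal B$.

On $I_\eta$, view positions as integers in $[10,\ell-10]$. Steps in $\mathcal B$ then satisfy $\Delta(x,y)=\varphi(y)-\varphi(x)$, so closed walks in $\mathcal B$ have displacement zero. By Lemmas 12 and 7, there is a tree on $I_\eta$ in which all rows of $\mathcal B$ are subtrees. Let $P$ be its path from $a_{20}$ to $a_{\ell-20}$.

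For an edge $e$ of $P$, let $\operatorname{cut}(e)$ be the set of rows of $\mathcal B$ containing both ends of $e$. Call $e$ *usable* if $\operatorname{cut}(e)$ includes none of $S_{-50},\dots,S_{50}$.

For usable $e$, let $O(e)$ consist of the voters $v$ who own a row $S\in\operatorname{cut}(e)$ with the following property: if $v\in V_t$ for a child $t$ of $\eta$, then $S\supseteq I_t$.

The set $O(e)$ may omit owners of rows inside a child's territory. Part (c) of the next lemma shows that this is harmless, and part (d) is the reason for omitting them.

**Lemma 17.**

(a) If $\mathcal F_\eta-K$ is consistent and $K$ owns none of $S_{-50},\dots,S_{50}$, then $K\supseteq O(e)$ for some usable $e$.

(b) For usable $e$, we have $O(e)\subseteq V_\eta$, and every $z_\eta$-cycle in $\mathcal G_\eta$ has a row in $\operatorname{cut}(e)$.

(c) If $e$ is usable and $K\supseteq O(e)$, then every cycle of $\mathcal F_\eta-K$ covered by $\eta$ is covered by a child of $\eta$.

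(d) For each child $t$, the sets $O(e)\cap V_t$ can be divided into two chains under inclusion.

**Proof.** (a) Suppose every edge of $P$ lies in a row of $\mathcal B-K$. Then $P$, followed by the cycle from $a_{-20}$ to $a_{20}$, is a closed walk in $\mathcal G_\eta-K$ of displacement $\ell$. This contradicts Lemmas 12 and 5(a). So $K$ owns all of some $\operatorname{cut}(e)$, and that edge is usable.

(b) The subtrees $S_{20},\dots,S_{\ell-21}$ connect the ends of $P$, so some $S_i$ among them contains $e$. Since $e$ is usable, $50<i<\ell-50$. All rows of $\operatorname{cut}(e)$ therefore lie in the core, and so do their owners' peaks.

A $z_\eta$-cycle $Y$ in $\mathcal G_\eta$ has nonzero displacement and steps of size at most 6. Traversing it repeatedly in a suitable direction gives a subwalk from a position in $[20,25]$ to one in $[\ell-25,\ell-20]$, all at depth at least 20. Its rows belong to $\mathcal B$. Together with $S_{20},\dots,S_{25}$ and $S_{\ell-25},\dots,S_{\ell-20}$, they connect the ends of $P$. One of these subtrees contains $e$. Since $e$ is usable, it is a row of $Y$.

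(c) Let $Y$ be such a cycle, and take a row $S$ of $Y$ in $\operatorname{cut}(e)$. Its owner is not in $O(e)$. So there is a child $t$ for which some row of $\operatorname{cut}(e)$ meets $Q_t$ without containing $I_t$. Choose such a child with $|I_t|$ maximum. By Lemma 11 the row in question is $t$-short, so both ends of $e$ have $t$-depth at least 18.

We claim that every row $T\in\mathcal B$ containing $I_t$ has its owner in $O(e)$. Such a row belongs to $\operatorname{cut}(e)$. If its owner were omitted, $T$ would meet the cluster of a child $t'$ and be $t'$-short. Then $I_t\subseteq T\subsetneq I_{t'}$, contradicting the choice of $t$. Consequently,
$$\text{no row of } Y \text{ in } \mathcal B \text{ contains } I_t.\tag{2}$$

Next we show $Y\subseteq\mathcal G_t$. Otherwise $Y$ lies in another component of $\mathcal F_t$. Take a $t$-short row $R\in\mathcal G_t$ through an end of $e$. Then $R\subseteq I_t$, and $R$ and $S$ are nested.

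If $R\subseteq S$, Lemma 6 gives $S\supseteq I_t$, contrary to (2). If $S\subseteq R$, Lemma 6 puts all rows of $Y$ inside the $\eta$-short set $I_t$. Then $Y$ has displacement zero, contrary to Lemma 12. Thus $Y\subseteq\mathcal G_t$.

Finally, let $T$ be a row of $Y$. If $z_\eta\in T$, then $T\supseteq I_\eta\supseteq I_t$, so $z_t\in T$ by Lemma 11. If $z_t\in T$ but $z_\eta\notin T$, then $T$ contains $I_t$ and belongs to $\mathcal B$ by Lemma 15, contrary to (2). So $t$ covers $Y$.

(d) Fix $x\in I_t$, and let $y$ be the vertex of $P$ closest to $x$ in the tree. Let $e,e'$ be usable edges in the same direction from $y$, with $e'$ farther away. A subtree containing $x$ and $e'$ contains $e$. Hence $O(e')\cap V_t\subseteq O(e)\cap V_t$. The two directions give the two chains. ∎

If $\eta$ has a heavy child $t$, choose a voter from the smallest nonempty member of each of the two chains for $t$, where such a member exists. Every $O(e)$ that meets $V_t$ contains a chosen voter. The *frame* $\Phi_\eta$ consists of the chosen voters and the owners of $S_{-50},\dots,S_{50}$, so $|\Phi_\eta|\le103$.

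The *options* of $\eta$ are the sets $O(e)$ that avoid $V_t$ for the heavy child $t$. For a leaf, all sets $O(e)$ are options. A set of voters *serves* $\eta$ if it contains an option of $\eta$. The frame and options are fixed when $\eta$ is added, and they can be computed in polynomial time.

**Theorem 18.** The forest has the following properties.

1. The sets $V_\eta$ of distinct roots are disjoint. The sets $V_t$ of the children of $\eta$ are disjoint subsets of $V_\eta$.
2. Each option of $\eta$ is a nonempty subset of $V_\eta$. The intersections of the options with $V_t$ are empty for the heavy child and form two chains for each light child.
3. If $\mathcal F_\eta-K$ is consistent, then $K$ meets $\Phi_\eta$ or serves $\eta$.
4. If the construction has stopped with family $\mathcal F$, and $K$ serves every ring, then $\mathcal F-K$ is consistent.
5. There are $N\le2m$ rings. If $N\ge1$, each voter occurs in options of at most $\min\{d,1+\log N\}$ rings.
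6. At least half of the rings have at most one child, and a set $K$ serves at most $|K|$ of these.

**Proof.** Property 1 follows from the definition of clusters. Properties 2 and 3 follow from Lemma 17 and the choice of the frame. In particular, an option is nonempty, since otherwise Lemma 17(c) with $K=\emptyset$ would show that $\eta$ was not new.

For property 4, Lemma 13(a) shows that every cycle of $\mathcal F$ is covered by a ring of the forest. If $\mathcal F-K$ had a cycle, the earliest ring covering it would contradict Lemma 17(c). So $\mathcal F-K$ is locally consistent and has no cycle, and Lemma 5(b) applies.

For property 5, the clusters are nonempty and pairwise nested or disjoint. They are distinct, because a child's cluster is short for its parent. Hence $N\le2m$.

The rings whose options contain a voter $v$ lie on one path from a root. This path leaves each of them, except the lowest, through a light child. That gives the bound $1+\log N$. Now suppose $\delta$ lies below $\eta$ among these rings. A row that places $v$ in an option of $\eta$ contains $I_\delta$, whereas a row that places $v$ in an option of $\delta$ is $\delta$-short. So different rings use different rows of $v$, giving the bound $d$.

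For property 6, a nonempty forest has more leaves than nodes with several children. By properties 1 and 2, options of distinct rings with at most one child are nonempty and disjoint. ∎

#### 3.1.3 The Exact Algorithm

**Theorem 19.** Voter deletion for ∃-single-peaked weak orders can be solved in time $2^{O(k)}(nm)^{O(1)}$.

**Proof.** We maintain a set $K_0$ of deleted voters. While the remaining rows are not locally consistent, we find at most 1000 inconsistent rows and branch on which owner to delete.

We then run Construction 14. Before adding a selected ring $\eta$, we compute its frame and branch. Either we delete one voter of $\Phi_\eta$ and select afresh, or we add $\eta$. We abandon a branch with more than $k$ deletions or more than $2k$ rings. The search tree has bounded degree and depth $O(k)$.

When the construction stops, we look for a set of at most $k$ voters that contains $K_0$ and serves every ring. By property 4, any such set is a solution.

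Conversely, let $K$ be a solution with $|K|\le k$. Follow the branch that deletes only members of $K$ and adds a ring only when its frame avoids $K$. By property 3, $K$ serves every added ring. By property 6, there are at most $2k$ rings. So this branch is not abandoned, and $K$ is a set of the required kind.

It remains to find such a set. For $A\subseteq V_\eta$, let $g(\eta,A)$ be the least number of voters that must be added to $A$ to serve the subtree of $\eta$. By properties 1 and 2,
$$g(\eta,A)=\min_{O}\Big(|O\setminus A|+\sum_{t} g\big(t,(A\cup O)\cap V_t\big)\Big),$$
where $O$ ranges over the options and $t$ over the children of $\eta$. We need the sum of $g(\eta,K_0\cap V_\eta)$ over the roots.

Given $A$, the argument passed to $t$ is determined by one of two chains and by the number $j=|(O\cap V_t)\setminus A|$. In a set of size at most $k$, these numbers sum to at most $k$ along every path from a root. So we evaluate only the arguments reachable within this budget, and treat all other values as infinite.

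A ring with $h\le2k$ proper ancestors has at most $2^h\binom{h+k}{k}\le2^{5k}$ such arguments. The recurrence is therefore evaluated in time $2^{O(k)}(nm)^{O(1)}$. ∎

Once the mavericks are known, the algorithm of [14] gives the axis.

**Corollary 20.** For every constant $c$, one can decide in polynomial time whether a profile of weak orders is ∃-single-peaked apart from at most $c\log(nm)$ voters. If it is, one can also find these voters and an axis.

#### 3.1.4 The Approximation Algorithm

Choosing a cheapest option for each ring ignores the fact that one voter can help to serve many rings. The next lemma accounts for this sharing. For a function $w$ and a set $K$, we write $w(K)$ for the sum of $w$ over $K$.

**Lemma 21.** Suppose every ring has an option. Give the voters nonnegative weights $w$ and the rings nonnegative penalties. Let $p(K)$ be the total penalty of the rings that $K$ does not serve. In polynomial time we can find a set $K'$ such that
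$$w(K')+p(K')\le3w(K)+p(K)\qquad\text{for every }K\subseteq V.$$

**Proof.** We define a procedure $A(\eta,w)$ that achieves this for the subtree of $\eta$ and the voters $V_\eta$. Its outputs for the roots are then united.

Let $O^*$ be a cheapest option of $\eta$, and put $c=w(O^*)$. For each child $t$, compute $A(t,w)$. If $c=0$, return the union of these sets and $O^*$.

Otherwise, for each light child $t$ put
$$\theta_t=\frac{c\,s_t}{2s_\eta},\qquad J_t=\lceil s_\eta/s_t\rceil.$$
For each of its two chains, order the voters of the chain so that all members of the chain are prefixes. For $0\le j\le J_t$, define a *discount* $u\le w$ by taking the first $j\theta_t$ units of weight in this order, provided that much is available. The last voter may contribute only part of its weight. Compute $A(t,w-u)$ for all these discounts.

For an option $O$ and a light child $t$, let $u_t$ be the largest discount on the chain of $O\cap V_t$ whose total is at most $w(O\cap V_t)$. It is supported on $O$. For the heavy child put $u_t=0$. Return the best of the sets
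$$\bigcup_t A(t,w)\qquad\text{and}\qquad O^*\cup\bigcup_t A(t,w-u_t),$$
where the second is formed once for each option $O$.

We prove the guarantee by induction. Let $K\subseteq V_\eta$. If $K$ does not serve $\eta$, the first set suffices. Otherwise $K$ contains an option $O$. Let $U$ be the total of the discounts $u_t$, and let $U_0=w(O\setminus\bigcup_tV_t)$.

We have $U+U_0\ge c/2$. Indeed, a discount with $j=J_t$ alone has total at least $c/2$. If none has $j=J_t$, then rounding loses at most $\sum_t\theta_t\le c/2$ from $w(O)\ge c$.

The discounts are supported on $K$. So, by induction, the set formed for $O$ has weight plus penalty at most
$$c+U+3\big(w(K)-U-U_0\big)+p(K)\le3w(K)+p(K).$$

A call makes one call to the heavy child, and at most $1+2J_t\le(s_\eta/s_t)^3$ calls to each light child $t$. Multiplying along a path shows that each ring is called at most $N^3$ times. Each level multiplies the common denominator of the weights by at most $2N$, so all numbers have polynomial length. ∎

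**Theorem 22.** Weighted voter deletion for ∃-single-peaked weak orders has a deterministic polynomial-time approximation with ratio
$$O\!\left(\frac{\log D}{\log\log D}\right),\qquad D=16+\min\{d,\log m\}.$$
For unit weights and optimum $k\ge1$, one may take $D=16+\min\{d,\log m,\log k\}$.

**Proof.** Assume the profile is inconsistent, and let $K^*$ be an optimal solution, of weight $\mathrm{OPT}$. We run the procedure below for each power of two $\kappa$ up to twice the total weight and keep the best output. Every run returns a solution. We analyze a run with $\mathrm{OPT}\le\kappa\le2\,\mathrm{OPT}$. For unit weights we include $\log\kappa$ in the minimum defining $D$. Put $q=\lceil\sqrt{\log D}\rceil\ge2$.

We use the local ratio method [2]. The current weights $w$ only decrease, and voters of weight zero are deleted. Call a nonzero, nonnegative function $\mu$ on the remaining voters *good* if
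$$\mu(K^*)\ge\frac{\mu(V)}{1000q}.$$
Each round produces either a good function or a solution for the remaining voters with current weight $O(\kappa\log D/\log\log D)$.

*Preparing a round.* If at most 1000 remaining rows are inconsistent, the indicator of their owners is good. Otherwise, build a fresh forest with no intermediate deletions. If a ring has no option, the indicator of its frame is good by property 3.

Suppose the original weights are all 1 and $N>4\kappa$. By property 6, $K^*$ fails to serve at least half of the rings with at most one child. The sum of the indicators of their frames is then good.

If the round has not yet ended, property 5 shows that each voter occurs in options of at most $D$ rings.

*Serving the rings.* Let $c_\eta>0$ be the weight of a cheapest option of $\eta$. For a set $R$ of rings, put
$$c(R)=\sum_{\eta\in R}c_\eta,\qquad \mu_R=\sum_{\eta\in R}c_\eta\mathbf 1_{\Phi_\eta}.$$
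We have $\mu_R(V)\le103\,c(R)$. By property 3, $\mu_R$ is good whenever $R$ is nonempty and the rings of $R$ not served by $K^*$ account for at least $c(R)/(4q)$.

Start with $R$ equal to the set of all rings. The rings served by $K^*$ have total $c$-value at most $Dw(K^*)\le D\kappa$. So if $c(R)>2D\kappa$, we return the good function $\mu_R$.

Otherwise, while $c(R)>\kappa$, apply Lemma 21 with penalty $4q\kappa c_\eta/c(R)$ for $\eta\in R$ and zero for other rings. There are two cases.

- The output has weight plus penalty greater than $4\kappa$. Then $p(K^*)>\kappa$, so $\mu_R$ is good. We return it and discard the sets collected in this round.
- The output has weight plus penalty at most $4\kappa$. We collect it and remove the rings it serves from $R$. The bound on the penalty shows that $c(R)$ shrinks by a factor of at least $q$.

After at most $\lceil\log(2D)/\log q\rceil$ repetitions, $c(R)\le\kappa$. We then collect a cheapest option for each ring left in $R$. By property 4, the collected voters form a solution for the remaining profile. Their current weight is $O(\kappa\log D/\log\log D)$.

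*Combining the rounds.* When a round returns a function $\mu$, subtract from $w$ the largest multiple of $\mu$ that keeps it nonnegative. This deletes a voter, so it happens at most $n$ times. Since these functions are good, the total weight subtracted is at most $1000q\cdot\mathrm{OPT}$.

After each subtraction, round the weights down to multiples of $\kappa/n^2$. This keeps the numbers short and loses at most $\kappa$ overall.

Output the deleted voters together with the solution from the last round. Their original weight is at most
$$1000q\cdot\mathrm{OPT}+\kappa+O\!\left(\frac{\kappa\log D}{\log\log D}\right)=O\!\left(\frac{\log D}{\log\log D}\right)\mathrm{OPT}.\qquad∎$$

### 3.2 Nearly Single-Plateaued and Single-Peaked Consistency

Black's models limit the size of ties below the top class. This rules out rings altogether.

**Theorem 23.** A profile of weak orders is single-plateaued if every set of at most 1000 of its voters is single-plateaued. The same holds for single-peakedness.

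**Proof.** A voter who ties three candidates below the top class fits no axis. For single-peakedness, neither does a voter with a tie at the top. So we may assume there are no such voters.

For each tied pair $\{a,b\}$ below the top class of a vote, add the rows $U\cup\{a\}$ and $U\cup\{b\}$, where $U$ is the set of candidates preferred to $a$. Fitzsimmons [14] shows that a profile satisfies the restriction exactly when this enlarged family is consistent. By hypothesis, the family is locally consistent.

If it were inconsistent, it would have a ring $\eta$. Lemma 11 applies, as its proof does not use that a voter's rows are nested. Start with the short row $S_{100}$, which meets $I_\eta$. The rows of its owner lead from it to $C$ by adding one candidate at a time. Each of them is short or contains $I_\eta$. But a short set misses at least two points of $I_\eta$, a contradiction. ∎

The proof finds a violating set of at most 1000 voters in polynomial time whenever one exists. Branching on such sets, or applying the local ratio method to them, gives the following.

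**Corollary 24.** For single-plateaued and for single-peaked weak orders, voter deletion is solvable in time $2^{O(k)}(nm)^{O(1)}$, and its weighted version has a polynomial-time constant-factor approximation.

### 3.3 Nearly Single-Peaked Consistency on a Circle

On a circle, a voter constrains two places, one around the best candidates and one around the worst. The following reduction exploits this. It is modeled on the paired cut reduction of Marx and Razgon [19].

**Theorem 25.** Voter deletion for weak orders single-peaked on a circle is W[1]-hard with parameter $k$, even if every vote has three indifference classes.

**Proof.** We reduce from Multicolored Clique [8], with color classes $U_1,\dots,U_h$ and $h\ge2$. By discarding useless vertices and then duplicating vertices, we may assume that every vertex has a neighbor in each other class and that each class has at least three vertices.

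Create disjoint cyclic lists of candidates, and label the gaps between consecutive candidates. The list $C_i$ has one gap for each $u\in U_i$. For each ordered pair $i\ne j$, the list $C_{ij}$ has one gap for each edge between $U_i$ and $U_j$. In $C_{ij}$, edges with the same endpoint in $U_i$ are consecutive. The *span* of a run of gaps is the set of candidates bordering them. Add one further candidate $z$.

Each voter is given two disjoint spans $A,B$ and ranks $A$ first, $B$ last, and all other candidates in a middle class.

- For $u\in U_i$ and $j\ne i$, voter $(u,j)$ has the span of gap $u$ in $C_i$ and the span of the edges at $u$ in $C_{ij}$.
- For an edge $e$ between $U_i$ and $U_j$, voter $e$ has the spans of gap $e$ in $C_{ij}$ and in $C_{ji}$.

Put $k=h(h-1)+\binom h2$.

Cutting a circle at $z$ shows that a set of voters fits some circle exactly when their spans are consistent. This holds exactly when every list has a gap in none of their runs. Indeed, such gaps let us open and concatenate the lists. If all gaps of a list are covered, its maximal runs partition the gaps into at least three parts, and their spans form an $\infty$-cycle.

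A solution must therefore delete, for each $i$, all $h-1$ voters $(u_i,j)$ for some $u_i\in U_i$. It must also delete an edge voter for each pair of classes. This exhausts the budget. The lists $C_{ij}$ and $C_{ji}$ then both have a free gap exactly when the deleted edge is $u_iu_j$. So solutions of size at most $k$ correspond to multicolored cliques. ∎

The approximation does carry over to the circle. Fix a candidate $z$ and complement, within $C$, all rows containing $z$. Arcs become intervals, and each voter becomes at most two chains of nonempty sets. Treating these chains as separate voters at most doubles the optimum, so the ratios of Theorem 22 hold here too.

## 4 Conclusions and Future Work

Ties give the existential model arbitrarily large obstructions, yet mavericks can still be found in single-exponential time and approximated within $O(\log\log m/\log\log\log m)$. The proof uses the fact that a voter's rows are nested. Theorem 25 shows that the exact result fails, unless FPT = W[1], once a voter may own two unrelated rows.

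The main question we leave open is whether the existential model has a polynomial-time constant-factor approximation for an unbounded number of indifference classes. By Example 3, such an algorithm needs a stronger lower bound than the hitting set relaxation. We also do not know whether voter deletion has a polynomial kernel, or whether the forest extends to deleting voters and candidates together. Finally, much smaller constants would be needed before these algorithms could be run on election data.
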